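# Minimax Discounting and the Median Bias of Probability Vector Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability vector with $N\ge3$ components is to be estimated from $n$ multinomial observations. The estimate may be randomized, but it must be a probability vector and may discount at most $D\le n$ counts in total. Wirsching and Fischer proposed minimizing the largest posterior probability of underestimating a component. We study the prior-free problem of minimizing the largest sampling probability of underestimation over the whole simplex.

This minimax risk always exceeds $1/2$, so no such estimator is median-unbiased in every component. It tends to $1/2$ if and only if $D/N\to\infty$. Our main result is its exact limit when $n/N\to\infty$, $n/N^2\to0$ and $D/N\to\lambda\in(0,\infty)$. The limit $\rho(\lambda)$ is the inverse of a piecewise elementary function, and it does not change if overestimation is controlled as well. For unrestricted estimators and $N\to\infty$, the limit is $\rho(\lambda)$ when $n/N\to\lambda\in[25,\infty)$, and the risk is $1-(1+o(1))\sqrt{2n/N}$ when $n/N\to0$. Finally, for fixed $N$ and interior probability vectors, an adjusted square-root discounting is locally minimax to order $n^{-1/2}$ among all estimators with bounded total discount.

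## 1 Introduction

Suppose that $n$ independent observations of a multinomial process with $N\ge3$ events have produced the counts $c=(c_1,\dots,c_N)$. The unknown vector $p$ and its estimate $\hat p$ both lie in the simplex $\Delta^N$, whose vertices we denote by $e_1,\dots,e_N$. The estimator may use random numbers. Throughout, we write
$$\theta_i:=np_i,\qquad y_i:=n\hat p_i .$$
Whatever an estimator adds to some counts must be discounted from others. We prescribe a bound $D\in[0,n]$ for this amount:
$$\sum_{i=1}^N(c_i-y_i)_+=\sum_{i=1}^N(y_i-c_i)_+\le D. \tag{1}$$
For example, adding a pseudo-count $\lambda$ to each $c_i$ and renormalizing discounts at most $\lambda N$. The choice $D=n$ imposes no restriction.

Looking for a principle that singles out a best discounting method, Wirsching and Fischer [13] charged a unit loss in the $i$-th component whenever $\hat p_i<p_i$. They minimized the largest component of the posterior risk vector, showed that this equalizes the components, and related the result to square-root discounting. Their optimality statement depends on a prior. We ask what can be guaranteed without one.

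The probabilities of underestimation and overestimation are
$$r_i(p):=P_p(\hat p_i<p_i),\qquad r_i^*(p):=P_p(\hat p_i>p_i).$$
With infima over all estimators satisfying (1), we put
$$V:=\inf_{\hat p}\sup_{p\in\Delta^N}\max_i r_i(p),\qquad 
V^*:=\inf_{\hat p}\sup_{p\in\Delta^N}\max_i\max\{r_i(p),r_i^*(p)\}. \tag{2}$$
Then $V\le V^*$, and $V^*-\frac12$ is the minimax componentwise median bias.

Randomization is indispensable. If a deterministic estimator maps $c=ne_1$ to $e_1$, then $r_2(p)$ comes arbitrarily close to $1$ near $e_1$. Otherwise $r_1(e_1)=1$. The second alternative also applies to any estimator obeying a positive threshold $\hat p_i\ge m$, so we impose no threshold.

Our answer involves the following function of a risk level $A\in(\frac12,1)$. With $\alpha:=1-A$ and $\varepsilon:=2A-1$, let
$$\Lambda(A):=\begin{cases}\displaystyle\log\frac{e^{-\alpha}-\alpha}{\varepsilon}&\text{if }\alpha(1+e^\alpha)\le1,\\[3mm]
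\displaystyle\frac A\alpha\log\frac A\alpha+\log\frac\alpha\varepsilon-1&\text{otherwise,}\end{cases} \tag{3}$$
and let $\rho:(0,\infty)\to(\frac12,1)$ be its inverse. We prove the following.

(i) If $n/N\to\infty$, $n/N^2\to0$ and $D/N\to\lambda\in(0,\infty)$, then $V$ and $V^*$ both tend to $\rho(\lambda)$. For large $\lambda$, the condition $n/N^2\to0$ cannot be omitted.

(ii) Always $V\ge\frac12+\frac1{36}e^{-3D/(N-1)}$. Along any sequence of triples $(n,N,D)$, each of $V$ and $V^*$ tends to $\frac12$ if and only if $D/N\to\infty$.

(iii) Let $D=n$ and $N\to\infty$. Both risks tend to $\rho(\lambda)$ if $n/N\to\lambda\in[25,\infty)$. Both equal $1-(1+o(1))\sqrt{2n/N}$ if $n/N\to0$.

(iv) For fixed $N$, an adjusted square-root discounting is locally minimax to order $n^{-1/2}$ in the interior of the simplex, among all estimators with bounded total discount.

By (ii), the median bias can tend to zero uniformly exactly when $n/N\to\infty$. In that case we may choose $N\ll D\ll\sqrt{nN}$. This changes the $\ell^1$-risk of the relative frequencies by only $o(\sqrt{N/n})$, whereas the minimax $\ell^1$-risk has order $\sqrt{N/n}$ [4]. We do not determine the limit in (iii) for $0<\lambda<25$, nor the limit in (i) when $n$ is of order $N^2$ or larger.

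For a single $p_i$, randomized confidence bounds give an exactly median-unbiased estimator; see Stevens [10] and [7, sec. 3.5]. Pfanzagl [8] treats a real parameter in the presence of nuisance parameters. Kenne Pagui, Salvan and Sartori [5] reduce componentwise median bias in regular models of fixed dimension. Kuchibhotla, Balakrishnan and Wasserman [6] relate uniformly vanishing median bias to honest inference. Our problem differs in that the $N$ estimates must add up to one, while $N$ may grow and $p$ may approach the boundary. To our knowledge, the quantities (2) have not been determined before.

We first examine the curve (3) and derive the lower bounds. We then describe a randomized discounting algorithm and show that it attains them. Unrestricted estimators and square-root discounting are treated in the last two sections. An inequality for Poisson quantiles, on which the algorithm rests, is proved in the appendix.

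## 2 The Risk Curve

The abbreviations $\alpha=1-A$ and $\varepsilon=2A-1$ remain in force throughout. For $0<h\le A$ put
$$S_h(t):=\max\{1-Ae^t,\ h-\varepsilon e^t,\ 0\},\qquad F(h):=\int_0^\infty S_h(t)\,dt .$$
In the algorithm, $h$ will be the probability of discounting a dominant count, and $S_h(t)$ the probability that an unobserved event receives more than $t$.

**Lemma 1** *For $\frac12<A<1$ we have*
$$\Lambda(A)=\min_{\alpha\le h\le A}\frac{F(h)}h ,$$
*and the minimum is attained at $h=\max\{\alpha,1-\alpha e^\alpha\}$. For this $h$, the number $a:=\alpha/(1-h)$ lies in $[\frac23,1)$. The function $\Lambda$ decreases continuously and strictly from $\infty$ to $0$, and*
$$\Lambda(A)\ge\max\Big\{\frac{\log(1/A)-\alpha}{A},\ \frac23(1-2\varepsilon)_+^2\Big\}. \tag{4}$$

Proof: For $h\le\varepsilon/A$, the function $F$ has the constant value $\log(1/A)-\alpha$. For $\varepsilon/A\le h\le A$, put $t_1:=\log\frac{1-h}\alpha$ and $t_2:=\log\frac h\varepsilon$. The first term in $S_h$ is the largest on $[0,t_1]$, and the second on $[t_1,t_2]$. Integration gives
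$$F(h)=t_1-\alpha+h(t_2-t_1),\qquad \Big(\frac{F(h)}h\Big)'=\frac{\alpha-t_1}{h^2}.$$
Thus $F(h)/h$ decreases up to $h=1-\alpha e^\alpha$ and increases afterwards. This yields the minimizer and (3). It also shows that the first expression in (3) is always a lower bound for $\Lambda(A)$.

We have $a=\max\{e^{-\alpha},\alpha/A\}$. The first entry exceeds $\frac23$ if $\alpha\le\frac25$, and the second does so otherwise.

The first expression in (3) equals $\log(1+k/\varepsilon)$ with $k:=e^{-\alpha}-1+\alpha$, so it increases with $\alpha$. The second is used only when $\beta:=\alpha/A>\frac23$. Its derivative with respect to $\beta$ is $\beta^{-2}\big(\frac\beta{1-\beta}-1+\log\beta\big)>0$. The two expressions agree where they meet, and the limits at the endpoints follow from (3).

The first bound in (4) holds because $F(h)\ge\log(1/A)-\alpha$ and $h\le A$. For the second, suppose $u:=2\varepsilon<1$. Then $k\ge\frac5{12}\alpha^2\ge\frac{1-u}{10}$, and
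$$\Lambda(A)\ge\log\Big(1+\frac k\varepsilon\Big)\ge\frac{2k}{u+k}\ge\frac{2(1-u)}{1+9u}\ge\frac23(1-u)^2,$$
since $(1-u)(1+9u)\le\frac{25}9$. ∎

The two branches meet at $A\approx0.599$, corresponding to $\lambda\approx0.305$. Some rounded values are:

| $\lambda$ | 0.01 | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| $\rho(\lambda)$ | 0.875 | 0.697 | 0.570 | 0.537 | 0.513 | 0.502 |

Formula (3) also gives $1-\rho(\lambda)\sim\sqrt{2\lambda}$ for $\lambda\to0$, and $\rho(\lambda)-\frac12\sim\frac14e^{-1-\lambda}$ for $\lambda\to\infty$.

## 3 Lower Bounds from the Boundary of the Simplex

The lower bounds come from two conflicting requirements. Unobserved events must receive some mass. But on an edge of the simplex, giving mass to them allows both remaining probabilities to be underestimated at once. As in Pratt [9], we integrate such error probabilities over the parameter.

Put $w(t):=(1-t/n)^{-n}$ for $0<t<n$.

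**Lemma 2** *Suppose that an estimator satisfies $r_i(p)\le A\le1$ for all $i$ and $p$.*

*(a) If $p_j=0$, then $P_p(y_j<t)\le Aw(t)$. Consequently, $E_p\,y_j\ge\alpha^2/2$.*

*(b) Let $j\ne1$ and $p=(1-t/n)e_1+(t/n)e_j$. For all but countably many $t$,*
$$P_p(y_j<t<n-y_1)\le\varepsilon .$$

Proof: (a) Under $(1-t/n)p+(t/n)e_j$, the event $c_j=0$ has probability $1/w(t)$. Conditionally on it, the counts have distribution $P_p$. This proves the first claim. For $t<\alpha$, Bernoulli's inequality gives $1-Aw(t)\ge1-\frac A{1-t}\ge\alpha-t$, and we integrate over $t$.

(b) If neither $p_1$ nor $p_j$ is underestimated, then $y_j=t$. As there are finitely many count vectors, this has positive probability for at most countably many $t$. For every other $t$, the probability that both are underestimated is $r_1+r_j-1\le\varepsilon$. ∎

**Theorem 3** *For all $n\ge1$, $N\ge3$ and $0\le D\le n$,*
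$$V\ge\frac12+\frac1{36}e^{-3D/(N-1)}\qquad\text{and}\qquad V\ge1-\sqrt{\frac{2D}{N-1}}. \tag{5}$$
*If $N\to\infty$ and $D/N\to\lambda\in(0,\infty)$, then $\liminf V\ge\rho(\lambda)$.*

Proof: Let an estimator have maximal risk $A$. Consider its random output for the count vector $c=ne_1$, and put
$$k:=N-1,\quad Z:=\sum_{j\ge2}y_j,\quad H(t):=P(Z>t),\quad S(t):=\frac1k\sum_{j\ge2}P(y_j>t).$$
We have $Z\le D$ and $H(0)=r_1(e_1)\le A$. The vector $ne_1$ has probability $1/w(t)$ in Lemma 2(b). Hence, for almost all $t\in(0,n)$,
$$S(t)\ge1-Aw(t),\qquad S(t)\ge H(t)-\varepsilon w(t). \tag{6}$$
Moreover,
$$\frac{EZ}k=\int_0^\infty S(t)\,dt\ge\frac{\alpha^2}2, \tag{7}$$
which gives the second bound in (5).

For the first bound we may assume $\alpha\ge\frac13$. Let $\tau:=3D/(2k)\le3n/4$. Then $w(t)\le e^{2t}$ on $[0,\tau]$, and $\min\{Z,\tau\}\ge3Z/(2k)$. Therefore
$$\frac\varepsilon2e^{2\tau}\ge\int_0^\tau(H-S)\,dt\ge E\min\{Z,\tau\}-\frac{EZ}k\ge\frac{EZ}{2k}\ge\frac1{36},$$
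as required.

For the last assertion, take a sequence of estimators with maximal risks $A_N$. Pass to a subsequence along which $A_N\to A$ and $H(\sqrt N)\to h$. We may assume $A<1$, and we know that $h\le A$.

Since $n\ge D\to\infty$, we have $w(t)\to e^t$. At most $Z/t$ of the $y_j$ with $j\ge2$ exceed $t$, so
$$S(t)\le H(\sqrt N)+\frac{\sqrt N}{kt}.$$
Together with (6), this gives $h\ge1-Ae^t$ for almost all $t>0$, that is, $h\ge\alpha$.

Finally, $EZ\le\sqrt N+DH(\sqrt N)$. By (6), (7) and Fatou's lemma,
$$\int_0^\infty S_h(t)\,dt\le h\lambda .$$
This excludes $A=\frac12$, and Lemma 1 yields $\Lambda(A)\le\lambda$. ∎

When the sampling fluctuations can be as large as $D$, there is a further obstruction.

**Proposition 4** *There is an absolute constant $\gamma>0$ such that $V\ge\frac12+\gamma(N-2)/D$ whenever $D\ge\max\{N,36\}$ and $n\ge20D^2$.*

Proof: Consider an estimator with maximal risk $A$; we may assume $A\le\frac23$. Let $P_t$ refer to $p=(1-t/n)e_1+(t/n)e_2$. Put $Z:=\sum_{j\ge3}y_j\le D$, and let $\Sigma$ be the sum of $E[Z\mid c=(n-x,x,0,\dots,0)]$ over the integers $x\in[D^2,9D^2]$.

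Lemma 2(a) gives $E_tZ\ge(N-2)/18$. Integrate this over $t\in[4D^2,5D^2]$. We use $\int_0^nP_t(c_2=x)\,dt\le1$ for $x\in[D^2,9D^2]$, and Chebyshev's inequality for the other $x$. The result is
$$\Sigma\ge\frac{(N-2)D^2}{18}-D\ge\frac{(N-2)D^2}{36}.$$

The interval $(y_2,n-y_1)$ has length $Z$ and lies in $[c_2-D,c_2+D]$. By Stirling's formula, $P_t(c_2=x)\ge\gamma'/D$ for $x\in[D^2,9D^2]$ and $|t-x|\le D$, with an absolute constant $\gamma'>0$. Integrating Lemma 2(b) over $[0,10D^2]$ gives $10D^2\varepsilon\ge\gamma'\Sigma/D$, and the claim follows. ∎

Since $\rho(\lambda)-\frac12$ decays exponentially, $V$ cannot tend to $\rho(\lambda)$ when $\lambda$ is large and $n/N^2\to\infty$.

## 4 A Randomized Discounting Algorithm

We use the classical randomized confidence bounds for a Poisson mean [10]. Write $z=x+v$ with an integer $x\ge0$ and $0\le v\le1$, and put
$$\pi_t(x):=e^{-t}\frac{t^x}{x!},\qquad G_t(z):=\sum_{k<x}\pi_t(k)+v\pi_t(x).$$
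For $0<a<1$, let $Q_a(z)$ be the solution $t$ of $G_t(z)=a$ if $z>a$, and let $Q_a(z):=0$ otherwise. It is nondecreasing in $z$ and nonincreasing in $a$.

If $X$ is Poisson with mean $t>0$ and $v$ is an independent uniform variable on $(0,1)$, then $G_t(X+v)$ is uniform. Therefore
$$P(Q_a(X+v)<t)=a,\qquad P(Q_a(X+v)>t)=1-a, \tag{8}$$
$$P(X\ge1,\ Q_a(X+v)>t)=\min\{1-e^{-t},\,1-a\}. \tag{9}$$
Implicit differentiation gives, for $x\ge1$,
$$\frac d{dv}\log Q_a(x+v)=\frac1{(1-v)x+vQ_a(x+v)}. \tag{10}$$

We also use Ramanujan's inequality, proved by Szegő [11]. For an integer $x\ge1$, the number $\vartheta_x$ defined by $G_x(x+\vartheta_x)=\frac12$ lies in $[\frac13,\frac12]$. In particular, $Q_a(x)\le x$ for $a\ge\frac12$.

Fix $A\in(\frac12,1)$. Away from the vertices, a count $x$ will be replaced by the point nearest to $x$ in the interval $[Q_A(x+v),Q_\alpha(x+v)]$. We denote this point by $Y(x,v)$. By (8), $Y(X,v)$ underestimates a Poisson mean with probability at most $A$, and the same holds for overestimation. For the mean $0$, this follows from $Y(0,v)=(\log(v/A))_+$.

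**Lemma 5** *We have $|Y(x,v)-x|\le1$ and $Y(x,v)\ge x/2$. If $v$ is uniform on $(0,\alpha)$, or uniform on $(\alpha,1)$, then*
$$\max\{E(Y-x)_+,\ E(x-Y)_+\}\le\min\{\Lambda(A),\tfrac23\}.$$
*In the first case, also $EY\le x$.*

Proof: For $x=0$, the variable $Y$ vanishes in the first case. In the second, its mean is $(\log(1/A)-\alpha)/A<\frac23$. The claims follow from (4).

For $x\ge1$, put $\vartheta:=\vartheta_x$ and $\eta:=\varepsilon/(2\pi_x(x))$. Since $\pi_x(x)\le1/e$, we have $\eta\ge\frac43\varepsilon$. The identity $G_x(x+v)=\frac12+(v-\vartheta)\pi_x(x)$ shows that $Y=x$ exactly when $|v-\vartheta|\le\eta$.

Let $s$ be the signed distance of $v$ from this interval. By (10), $Q'\ge1$ and $(\log Q)'\le1/x$ where $Q\ge x$. Both inequalities are reversed where $Q\le x$. Hence, for either sign of $s$,
$$s\le Y-x\le x(e^{s/x}-1)\le e^s-1. \tag{11}$$
As $-\frac12\le s\le\frac23$, the first two assertions follow. Put $u:=(1-2\varepsilon)_+$.

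On $(\alpha,1)$ we have $0\le s\le\frac23u$, because $\vartheta-\eta\le\alpha$. Using $e^b-1-b\le\frac34b^2$ for $0\le b\le1$, we obtain
$$E|Y-x|\le\frac1A\int_0^{2u/3}(e^s-1)\,ds\le\frac23u^2 .$$

On $(0,\alpha)$ we have $s\ge-u/2$, and $u>0$ implies $\alpha>\frac14$. Thus
$$E(x-Y)_+\le\frac{u^2}{8\alpha}\le\frac12u^2.$$
If $s$ takes positive values on $(0,\alpha)$, their supremum $b$ is at most $\frac16-\eta$. The negative values then extend at least to $-(\frac13-\eta)\le-2b$. Since $e^s-1\le s+s^2$ in this range,
$$\alpha\,E(Y-x)\le\int_{-2b}^b(s+s^2)\,ds=-\tfrac32b^2+3b^3\le0 .$$
If $s$ takes no positive values, $EY\le x$ is immediate. In either case $E(Y-x)_+\le E(x-Y)_+$. Now apply (4). ∎

Near a vertex we must control the estimates of the small probabilities and their sum simultaneously.

**Lemma 6** *Let $\frac23\le a<1$, and let $x_1,\dots,x_d$ be positive integers with sum $\ell$. There are dependent random variables $v_1,\dots,v_d,v$, each uniform on $(0,1)$, such that*
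$$\sum_{j=1}^dQ_a(x_j+v_j)\le Q_a(\ell+v).$$

Proof: Start from a uniform $v$. Assign the numbers $v/2$ and $(v+1)/2$, in random order, to $x_1$ and $\ell-x_1$. Each receives a uniform variable, and Lemma 10 of the appendix gives the inequality for this split. Repeat the procedure with $\ell-x_1$. ∎

This is the familiar coupling of three uniform variables with constant sum; compare [2].

The algorithm uses a risk level $A$ and three auxiliary parameters $\omega,M,K$, with $K\ge2$. It runs as follows.

**Initialization.** Compute $h$ and $a$ from Lemma 1. Let $i_0$ be the index of a largest count, and set $\ell:=n-c_{i_0}$. Draw $T$ uniformly from $[M,2M]$.

**Vertex rule**, used if $\ell\le T$. Choose one of two alternatives, and apply it to all $j\ne i_0$.

- With probability $1-h$, set $y_j:=0$ if $c_j=0$, and $y_j:=Q_a(c_j+v_j)$ otherwise. The $v_j$ are coupled as in Lemma 6.
- With probability $h$, set $y_j:=W_j$ if $c_j=0$, and $y_j:=Kc_j$ otherwise. The $W_j\ge0$ are independent, with $P(W_j>t)=S_h(t)/h$ for $t\ge0$.

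Set $y_{i_0}:=n-\sum_{j\ne i_0}y_j$.

**Transfer rule**, used if $\ell>T$.

1. Draw an index $I$ with probabilities $c_i/n$. Then draw $J\ne I$ with probabilities $c_j/(n-c_I)$.
2. With probability $\alpha$, let $J$ pay and $I$ receive, and draw independent $v_j$ uniformly from $(0,\alpha)$. Otherwise let $I$ pay and $J$ receive, and draw them from $(\alpha,1)$.
3. Set $Y_j:=Y(c_j,v_j)$, $\ \delta:=\sum_j(Y_j-c_j)$ and $B:=\omega+\delta_+$.
4. Remove the amount $B$ from the vector $(Y_j)$. Begin with the payer, and pass cyclically to the next component whenever one is exhausted.
5. Add $B-\delta$ to the receiver, and call the result $y$.

**Estimate.** If a step could not be performed, or if $y$ has a negative component or violates (1), replace $y$ by $c$. Return $\hat p:=y/n$.

The $W_j$ are well defined because $S_h(0)=\alpha\le h$. They are bounded and have mean $\Lambda(A)$.

## 5 Minimax Risk and Asymptotic Statistics

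**Theorem 7** *Consider a sequence of triples $(n,N,D)$ with $N\ge3$ and $0\le D\le n$.*

*(a) If $n/N\to\infty$, $n/N^2\to0$ and $D/N\to\lambda\in(0,\infty)$, then $V\to\rho(\lambda)$ and $V^*\to\rho(\lambda)$.*

*(b) The three statements $V\to\frac12$, $\ V^*\to\frac12$ and $D/N\to\infty$ are equivalent.*

Proof: Theorem 3 gives the lower bound in (a) and the necessity of $D/N\to\infty$ in (b).

For the upper bounds, fix $A\in(\frac12,1)$, with $\Lambda(A)<\lambda$ in case (a). Choose $K\to\infty$ and $\omega,M$ such that
$$\text{(a)}\quad\sqrt n\ll\omega\ll M,\quad KM\ll N;\qquad\qquad\text{(b)}\quad N\ll\omega\ll M,\quad KM\ll D .$$
Here $\ll$ means that the ratio tends to zero. In both cases $\omega\to\infty$, $M\ll n$ and $N\ll n$.

Take an arbitrary sequence of vectors $p$ and indices $i$. We show that the algorithm has $r_i,r_i^*\le A+o(1)$ in case (a), and $r_i,r_i^*\le A+\varepsilon+o(1)$ in case (b). Letting $A$ decrease to $\rho(\lambda)$ or to $\frac12$, respectively, then proves the theorem. We may pass to subsequences whenever convenient.

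*The choice of the rule.* Let $\mu:=n-\max_j\theta_j$. Since $E\|c-\theta\|_2^2\le n$, we have
$$\max_j|c_j-\theta_j|=O_P(\sqrt n). \tag{12}$$
This implies $\ell=\mu+O_P(\sqrt\mu)$. The claim is immediate if $\mu\ge n/4$. If $\mu<n/4$, then with probability tending to one $i_0$ maximizes $\theta_j$, so that $\ell$ agrees with a binomial variable of mean $\mu$.

Consequently, along a subsequence, $P(\ell\le T\mid c)$ converges in probability to a constant. Up to $o(1)$, each risk is therefore a convex combination of the corresponding risks of the two rules, applied unconditionally. The weight of the vertex rule tends to zero if $\mu>3M$, and that of the transfer rule does so if $\mu<M/2$.

*The vertex rule for $\mu\le3M$.* We may take $i_0$ to be the maximizer of $\theta_j$. Put $Z:=\sum_{j\ne i_0}y_j$. The total discount is at most $\max\{Z,\ell\}$.

In the first alternative, $Z\le\ell+1$ by Lemma 6. In the second,
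$$Z\le K\ell+N\Lambda(A)+O_P(\sqrt N).$$
The final replacement of $y$ by $c$ thus has probability $o(1)$.

The total variation distance between $\mathrm{Bin}(n,t/n)$ and the Poisson law of mean $t$ is at most $t/n$ [1]. Hence we may apply (9) to $\ell$, and to $c_i$ for $i\ne i_0$, with error $o(1)$. For a binomial variable $X$ of mean $t$, we also have
$$P(X\ge1,\ KX<t)\le4/K. \tag{13}$$
Indeed, the event is empty for $t\le K$, and Chebyshev's inequality applies for $t>K$.

Let $i\ne i_0$ and $t:=\theta_i$. If $t=0$, then $r_i=0$ and $r_i^*\le h+o(1)$. Otherwise, (9) and (13) give
$$1-r_i\ge e^{-t}S_h(t)+h(1-e^{-t})+(1-h)\min\{1-e^{-t},1-a\}-o(1).$$
If $e^{-t}\ge a$, we insert $S_h(t)\ge1-Ae^t$ and obtain $\alpha-o(1)$. If $e^{-t}<a$, we insert $S_h(t)\ge h-\varepsilon e^t$ and obtain $1-\varepsilon-\alpha-o(1)=\alpha-o(1)$. Furthermore,
$$r_i^*\le h+(1-h)(1-a)+o(1)=A+o(1).$$

The component $i_0$ is underestimated exactly when $Z>\mu$. By Lemma 6 and (9), this also has probability at most $h+(1-h)(1-a)+o(1)=A+o(1)$.

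It is overestimated exactly when $Z<\mu$. By (13),
$$r_{i_0}^*\le1-h+he^{-\mu}P\Big(\sum_{j\ne i_0}W_j<\mu\Big)+o(1).$$
Here $1-h\le A$. In case (a), the sum tends to infinity in probability, so the term containing it tends to zero uniformly in $\mu$. In case (b), that term is at most $e^{-\mu}(h-S_h(\mu))\le\varepsilon$.

*The transfer rule for $\mu\ge M/2$.* The total discount is at most
$$B+\sum_j(c_j-Y_j)_+=\omega+\max\Big\{\sum_j(Y_j-c_j)_+,\ \sum_j(c_j-Y_j)_+\Big\}.$$
Given $c$ and the alternative chosen in step 2, the $Y_j$ are independent. By Lemma 5, the displayed quantity is at most $N\Lambda(A)+o_P(N)$ in case (a), and at most $\omega+N$ in case (b). Also, $B\le\omega+N\ll n$ and $\sum_jY_j\ge n/2$. Again the final replacement has probability $o(1)$.

When $J$ pays, we have $B\le2\omega$ with probability tending to one. In case (a), this follows from $EY_j\le c_j$, which gives $\delta_+=O_P(\sqrt N)$. In case (b), it follows from $|\delta|\le N$.

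Call step 4 *exceptional for $i$* if it reaches component $i$ from another payer, or if $i$ pays and $Y_i<B$. Given $c$ and the $v_j$, the payers for which this happens have total $Y$-mass at most $2B$. Their total count is therefore at most $4B$. The exceptional event thus has conditional probability at most $4B/n$ when $I$ pays, and at most $4B/\ell$ when $J$ pays. Both bounds tend to zero in probability.

Outside the exceptional event,
$$y_i=\begin{cases}Y_i&\text{if }i\notin\{I,J\},\\ Y_i-\omega-\delta_+&\text{if $i$ pays},\\ Y_i+\omega+(-\delta)_+&\text{if $i$ receives.}\end{cases} \tag{14}$$

Next we show that the role of $i$ is asymptotically independent of the counts. Clearly $P(I=i\mid c)=p_i+o_P(1)$. For $J$ we distinguish two cases.

- If $\mu/n\to0$, then $I$ maximizes $\theta_j$ with probability tending to one. So $P(J=i\mid c)$ is $o_P(1)$ if $i$ is that maximizer, and is $\theta_i/\mu+o_P(1)$ otherwise.
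- If $\mu/n$ is bounded away from zero, we use
$$P(J=i\mid c)=\frac{c_i}n\sum_{j\ne i}\frac{c_j}{n-c_j}$$
together with $\|c/n-p\|_1=O_P(\sqrt{N/n})=o_P(1)$.

Along a subsequence, both conditional probabilities therefore converge to constants. Given $c$, the draws in steps 1 and 2 are independent. It thus suffices to bound the risks of (14) in each of the three roles separately.

Consider first $y_i=Y_i$. If $\theta_i$ stays bounded, Poisson approximation and (8) bound both risks by $A+o(1)$. If $\theta_i\to\infty$, then $\operatorname{Var}c_i\to\infty$, since $n-\theta_i\ge\mu\to\infty$. As $|Y_i-c_i|\le1$, both risks tend to $\frac12$.

In the other two roles, $i$ pays with probability $A$ or $\alpha$, independently of $c$, and receives otherwise. Let $s^2:=\operatorname{Var}c_i$, and suppose that $\omega/s\to u\in[0,\infty]$. With $\Phi$ the standard normal distribution function, the conditional probability of underestimation tends to $\Phi(u)$ for a payer and to $\Phi(-u)$ for a receiver. For overestimation the limits are interchanged.

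For $u=\infty$, these limits follow from (14) and Chebyshev's inequality. Finite $u$ can occur only in case (b). Then $|\delta|\le N=o(s)$, and they follow from the central limit theorem. Each risk therefore tends to a convex combination of $A$ and $\alpha$, which is at most $A$. ∎

## 6 Estimators with Unrestricted Discount

We now put $D=n$, so that the infima in (2) run over all estimators with values in the simplex. The case $n/N\to\infty$ is covered by Theorem 7(b).

**Theorem 8** *Let $D=n$ and $N\to\infty$.*

*(a) If $n/N\to\lambda\in[25,\infty)$, then $V\to\rho(\lambda)$ and $V^*\to\rho(\lambda)$.*

*(b) If $n/N\to0$, then $1-V\sim1-V^*\sim\sqrt{2n/N}$.*

Proof: The lower bounds for $V$ are contained in Theorem 3.

(a) Fix $A$ with $\Lambda(A)<\lambda$, and choose the parameters as in Theorem 7(a). The choice between the rules and the analysis of the vertex rule remain valid. We modify the transfer rule.

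Draw $T'$ uniformly from $[3N/4,N]$. Only boundedly many $\theta_j$ exceed $N/2$. By (12), the set $\mathcal H:=\{j:c_j>T'\}$ therefore agrees with $\{j:\theta_j>T'\}$ with probability tending to one. In computing risks, we may thus treat it as independent of the counts.

If $\mathcal H\ne\emptyset$, run the transfer rule with $I:=\min\mathcal H$. Lemma 5 gives $B\le\frac23N+o_P(N)$, so with probability tending to one $I$ can pay alone. For $i\ne I$, the probability of $J=i$ given the counts is $\theta_i/(n-\theta_I)+o_P(1)$. The rest of the preceding analysis applies unchanged.

If $\mathcal H=\emptyset$, then all $c_j\le N$. Draw independent uniform $v_j$. Define $U_j$ in the same way as $Q_{1/4}(c_j+v_j)$, with $\mathrm{Bin}(n,t/n)$ in place of the Poisson law. Then
$$P(U_j<\theta_j)\le\tfrac14,\qquad P(U_j>\theta_j)\le\tfrac34 .$$
If $U_j>c_j$, Cantelli's inequality gives $\frac14\le U_j/\big(U_j+(U_j-c_j)^2\big)$. Hence $U_j\le c_j+\sqrt{3U_j}$. With $U:=\sum_jU_j$, it follows that
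$$\max_jU_j\le N+o(N),\qquad U\le n+\sqrt{3NU}.$$

Suppose that $U>n$, and put $f:=1-n/U$. Then $f^2\le3(1-f)N/n$, so eventually $f<0.3$. Arrange intervals of lengths $U_j$ on a circle. Set to zero every component whose interval meets a uniformly placed arc of length $U-n$. A given component is affected with probability at most
$$f+\frac{U_j}U\le f+\frac{1-f}{25}+o(1)\le0.328+o(1).$$

Whether or not $U>n$, set further components to zero at random, so that each is deleted with conditional probability exactly $\frac13$. The surviving values have sum at most $n$. Give the remainder to one uniformly chosen index. In this branch,
$$r_i\le\tfrac13+\tfrac23\cdot\tfrac14+o(1)=\tfrac12+o(1),\qquad r_i^*\le\tfrac23\cdot\tfrac34+o(1)=\tfrac12+o(1).$$

(b) Fix $0<s<\frac14$, and let $b:=\sqrt{2(1-2s)n/N}$, which tends to zero. With probability $s$, return $y=c$. Otherwise give each observed event the value $s$, and give the unobserved events independent values $W_j\ge0$ with $P(W_j>t)=(b-t)_+$. If the sum exceeds $n$, set all values to zero. Give the remainder to a uniformly chosen index.

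The sum of the $W_j$ has mean at most $(1-2s)n$ and variance at most $nb$. Conditionally on $c$ and on any single $W_i$, the probability of exceeding $n$ therefore tends to zero uniformly. For $0<t=\theta_i\le s$ we obtain
$$1-r_i\ge(1-s-o(1))\Big(1-e^{-t}\big(1-(b-t)_+\big)\Big)\ge(1-s-o(1))(1-e^{-b}).$$

For $t>s$, we have $1-r_i\ge sP(c_i\ge t)$, which is bounded away from zero. Indeed, $P(c_i\ge t)\ge1-e^{-s}$ if $t\le1$, and $P(c_i\ge t)>\frac14$ if $t>1$, by [3].

Finally, $1-r_i^*$ is at least $s(1-s)$ for $t<s$, and eventually at least $(1-s)(1-1/N)$ for $t\ge s$. Thus $1-V^*\ge(1-s-o(1))b$. Let $s\to0$. ∎

## 7 Square-Root Discounting Revisited

The preceding lower bounds are caused by the boundary, and the estimators attaining them may shift a large count by many standard deviations. We now fix $N$, keep the total discount bounded, and consider interior vectors $p$. In this setting, square-root discounting has a frequentist optimality property.

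Put
$$\sigma_i(p):=\sqrt{p_i(1-p_i)},\qquad\kappa(p):=\frac{N-2}{6\sum_j\sigma_j(p)},\qquad b_i(p):=\frac{1-2p_i}6-\kappa(p)\sigma_i(p).$$
The first term of $b_i$ is the known median correction for a binomial proportion; compare [5]. These corrections add up to $(N-2)/6$, and the second term removes this excess by square-root discounting.

Let $\xi_1,\dots,\xi_N$ be uniform on $(-\frac12,\frac12)$, independent of $c$, and with sum zero. They can be built from opposite pairs, together with one centered triple $(v_1,v_2,1-v)$ from the proof of Lemma 6 if $N$ is odd. Define
$$y_i:=c_i+\xi_i+b_i(c/n) \tag{15}$$
if all counts are at least $N$, and $y:=c$ otherwise. This gives a probability vector with total discount at most $N$.

**Theorem 9** *Let $N\ge3$ be fixed and $n\to\infty$.*

*(a) Uniformly on compact subsets of the interior of $\Delta^N$, the estimator (15) has the equalized risks*
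$$r_i(p)=\frac12+\frac{\kappa(p)+o(1)}{\sqrt{2\pi n}}\qquad(1\le i\le N).$$

*(b) Consider any sequence of estimators with bounded total discount. For every continuous $\psi$ with compact support in the interior of $\Delta^N$,*
$$\sqrt{2\pi n}\int\psi(p)\sum_{i=1}^N\sigma_i(p)\Big(r_i(p)-\frac12\Big)\,dp\ \longrightarrow\ \frac{N-2}6\int\psi(p)\,dp. \tag{16}$$
*In particular, on every nonempty open subset $O$ of the interior,*
$$\liminf_{n\to\infty}\ \sup_{p\in O}\ \max_i\frac{\sqrt{2\pi n}\,\big(r_i(p)-\frac12\big)}{\kappa(p)}\ge1 .$$

Proof: (a) Let $\varphi:=\Phi'$. The Edgeworth expansion of the binomial law [12, ch. VII] states that, for integers $x$ and $u:=(x+\frac12-\theta_i)/(\sigma_i\sqrt n)$,
$$P(c_i\le x)=\Phi(u)+\frac{(1-2p_i)(1-u^2)\varphi(u)}{6\sigma_i\sqrt n}+O(1/n),$$
uniformly for $p_i$ in compact subsets of $(0,1)$.

The distribution function of $c_i+\xi_i$ interpolates these values linearly between the half-integers. Thus, for bounded $s$,
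$$P(c_i+\xi_i<\theta_i+s)=\frac12+\frac{s+(1-2p_i)/6}{\sigma_i\sqrt{2\pi n}}+O(1/n).$$
For each fixed $\zeta>0$, the event $|b_i(c/n)-b_i(p)|>\zeta$ has probability $O(1/n)$. So does the event that some count is below $N$. Insert $s=-b_i(p)\pm\zeta$, and let $\zeta\to0$.

(b) By (a), relation (16) holds for the estimator (15). We show that its left side is the same, up to $o(1)$, for all estimators in question.

Let $p$ be uniformly distributed on the simplex. Given $c$, it has the Dirichlet distribution with parameters $c_j+1$ and is independent of $y$. Uniformly in $c$ and in bounded $s$,
$$E\Big[\psi(p)\sigma_i(p)\big(\mathbf 1\{np_i>c_i+s\}-\mathbf 1\{np_i>c_i\}\big)\,\Big|\,c\Big]=-\frac{s\,\psi(c/n)}{\sqrt{2\pi n}}+o(n^{-1/2}). \tag{17}$$

To verify this, choose a compact neighborhood of the support of $\psi$ in the interior. If $c/n$ lies outside it, the support has posterior probability $O(1/n)$ by Chebyshev's inequality.

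If $c/n$ lies inside, Stirling's formula shows that the posterior density of $np_i$ at $c_i+O(1)$ is
$$\frac{1+o(1)}{\sigma_i(c/n)\sqrt{2\pi n}} .$$
Moreover, $(p_j/(1-p_i))_{j\ne i}$ is independent of $p_i$ under the posterior, and concentrates at $(c_j/(n-c_i))_{j\ne i}$. This proves (17).

Now take $s=y_i-c_i$ and sum over $i$. The main terms cancel because $\sum_i(y_i-c_i)=0$. Averaging over $c$ and $y$ proves (16).

For the last assertion, choose a nonzero $\psi\ge0$ supported in $O$, and use $\kappa\sum_i\sigma_i=(N-2)/6$. ∎

## Appendix

**Lemma 10** *For $\frac23\le a<1$, integers $x,x'\ge1$ and $0\le u\le1$,*
$$Q_a\Big(x+\frac u2\Big)+Q_a\Big(x'+\frac{u+1}2\Big)\le Q_a(x+x'+u). \tag{18}$$

Proof: Since $Q_a$ decreases with $a$, equation (10) shows that $Q_a(z'')/Q_a(z)$ increases with $a$ whenever $1\le z\le z''$. It therefore suffices to treat $a=\frac23$. We write $Q:=Q_{2/3}$. Evaluating $G_t$ at the stated endpoints gives
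$$Q(1)=\log\tfrac32,\qquad1.18<Q(2)<1.19,\qquad2.035<Q(3)<2.04,\qquad Q(4)<3. \tag{19}$$

*Case 1: $x+x'\le3$.* By (10), the function $Q(k+v)e^{-v/k}$ increases while $Q<k$ and decreases while $Q>k$. We have $Q(1+v)=1$ at $v=\frac23e-1$, and $Q(2+v)=2$ at $v=\frac13e^2-\frac32$. Together with (19), this gives, for $u,v\in[0,1]$,
$$Q(1+v)\le0.444\,e^v,\qquad Q(2+v)\le1.236\,e^{v/2}, \tag{20}$$
$$Q(2+u)\ge1.18\,e^{u/2},\qquad Q(3+u)\ge2.035\,e^{u/3}.$$

For $x=x'=1$, the claim follows from $0.444(1+\sqrt e)<1.18$.

For $x+x'=3$, insert these bounds into (18) and divide by $e^{u/3}$. The left side is then convex in $u$, so only the endpoints need checking. Before division, its values at $u=0$ are below $1.97$ and $2.032$ for the two orders of $x,x'$, against $2.035$ on the right. At $u=1$ they are below $2.80$, against $2.035\,e^{1/3}>2.84$.

*Case 2: $x+x'\ge4$.* Put
$$L(z):=\log\frac{Q(z)}{z-\frac12},\qquad z'':=x+x'+u .$$
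The values of $z-\frac12$ at the two arguments on the left of (18) add up to $z''-\frac12$. So it suffices to prove $L(z)\le L(z'')$ for each of these arguments. They have the form $z=k+v$, where $k+1\le x+x'$ and $v\in\{\frac u2,\frac{u+1}2\}$.

By (10),
$$L'(k+v)=\frac1{(1-v)k+vQ}-\frac1{k+v-\frac12}. \tag{21}$$
The second denominator exceeds the first by
$$g(v):=v\big(1+k-Q(k+v)\big)-\tfrac12 .$$
Hence $L'$ has the sign of $g$, and $L'\ge g/(k+v-\frac12)^2$.

Suppose first that $k\ge3$. We claim that $z-Q(z)\ge0.95$ for all $z\ge3$. On $[3,4]$ we have $Q<3$, so $Q'\le1$, and the claim follows from (19). At $z=4$ we have $z-Q>1$. This inequality implies $Q<\lfloor z\rfloor$ and $Q'\le1$, so it persists for larger $z$.

It follows that
$$g(v)\ge g_0(v):=1.95v-v^2-\tfrac12 .$$
The polynomial $g_0$ is negative before $v_0\approx0.3037$ and positive on $(v_0,1]$. It satisfies
$$\int_0^{v_0}|g_0|<0.0713,\qquad\int_{v_0}^1g_0>0.2129,\qquad\int_{0.8}^1g_0>0.088,\qquad g_0<0.451 .$$
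Thus $L$ loses at most $d_k:=0.0713/(k-\frac12)^2$ on $[k,k+v_0]$. On $[k+v_0,k+1]$ it increases, and for $k\ge3$ it gains at least
$$\frac{0.2129}{(k+\frac12)^2}\ge d_k+d_{k+1}.$$
In particular, for every integer $k\ge3$,
$$L(\zeta)\ge L(k)-d_k\quad(\zeta\ge k),\qquad L(\zeta)\ge L(k)\quad(\zeta\ge k+1). \tag{22}$$

If $v\le0.8$, these estimates give $L(k+1)-L(z)\ge d_{k+1}$. Then (22) yields $L(z'')\ge L(z)$.

If $v>0.8$, then $L(k+1)\ge L(z)$, and (22) settles the case $z''\ge k+2$. Otherwise $z''=k+1+u$ with $u=2v-1$. Modulo one, the interval $[z,z'']$ covers $[0,v_0]$ once, and it covers all of $[v_0,1]$ except an interval of length below $0.2$. Hence
$$L(z'')-L(z)\ge\frac{0.2129-0.2\cdot0.451}{(k+\frac32)^2}-\frac{0.0713}{(k+\frac12)^2}>0 .$$

It remains to treat $k\in\{1,2\}$. By (22), $L(z'')\ge L(3)$. By (19), $L(3)$ exceeds both $L(1)$ and $L(2)$. We therefore only need to exclude a local maximum of $L$ inside $(k,k+1)$.

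From (20) we get $Q(z)<z-\frac12$ on $[1,3]$. Thus $g(v)>v(\frac32-v)-\frac12\ge0$ for $\frac12\le v\le1$, and every zero of $g$ has $v<\frac12$. At such a zero the denominators in (21) agree, so $Q'=Q/(z-\frac12)<1$ and
$$g'(v)=\frac1{2v}-vQ'>0 .$$
Every interior critical point of $L$ is therefore a minimum. ∎
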